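# A Short Validity Proof for Generalized Star Inequalities of the Mixing Set with 0–1 Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing set with a 0–1 knapsack is the single-row relaxation of a chance-constrained program with finitely many right-hand side scenarios. Zhao, Huang and Zeng generalized the star inequalities of this set by adding terms with recursively defined coefficients. We give a short, self-contained proof of their validity theorem, for arbitrary scenario probabilities and all of their parameter choices. After the added terms are absorbed into the continuous variable, only a lower bound on that variable remains to be proved. We obtain it from one two-step estimate, which applies a known counting principle in such a way that the overlap between the index sets cancels. The proof also covers all nonnegative, nondecreasing coefficients that satisfy an explicit linear system. Finally, we show that the accompanying facet theorem is false as stated in the preprint of April 2016, and we prove it under two additional conditions.

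**Keywords:** Mixed-integer programming, Chance constraints, Mixing set, Knapsack, Star inequalities

## 1 Introduction

A chance-constrained program (CCP) with random right-hand side requires a system $\mathbf y\ge \mathbf h(\omega)$ to hold with probability at least $1-\tau$, where $0\le\tau<1$. Suppose that there are $n$ scenarios, and that scenario $i$ has probability $\pi_i$ and right-hand side $(h_{1i},\dots,h_{di})\ge 0$. We write $[i,j]$ for the set of integers from $i$ to $j$, $\chi(S)$ for the incidence vector of a set $S$, and $v(S)=\sum_{i\in S}v_i$ for a vector $v$. With a binary variable $z_i$ that permits scenario $i$ to be violated, the requirement is modeled by

$$
\mathcal Q=\Big\{(\mathbf y,\mathbf z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\ \ y_r\ge h_{ri}(1-z_i)\ \ \forall r\in[1,d],\ i\in[1,n]\Big\}.
$$

A single row gives the mixing set with 0–1 knapsack,

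$$
\mathcal K=\Big\{(y,\mathbf z)\in\mathbb R_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\ \ y\ge h_i(1-z_i)\ \ \forall i\in[1,n]\Big\}.
$$

Our subject is the main theorem of Zhao, Huang and Zeng [8, Theorem 2.1]. It provides a large family of valid inequalities for $\mathcal K$, and their blending inequalities for $\mathcal Q$ are built from that family. All references to [8] are to the preprint of April 25, 2016. We have not compared it with the journal version.

### 1.1 Mixing set with 0–1 knapsack

Number the scenarios so that $h_1\ge\dots\ge h_n$. Let $\nu$ be the largest index with $\pi([1,\nu])\le\tau$, and let $p$ be the largest cardinality of a set of probability at most $\tau$. The variables $z_1,\dots,z_{\nu+1}$ cannot all equal 1, so every point of $\mathcal K$ satisfies

$$
y\ge h_{\nu+1}. \tag{1}
$$

The basic inequalities for this set are the star, or mixing, inequalities of Atamtürk et al. [2] and Günlük and Pochet [4]. Kılınç-Karzan et al. [5] explain them through submodularity. We use them in the following form.

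**Proposition 1.1** *Let $1\le t_1\le\dots\le t_{a+1}\le n$ and $(y,\mathbf z)\in\mathcal K$. Every real number $w\ge\max\{y,h_{t_{a+1}}\}$ satisfies*

$$
w+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}\ge h_{t_1}. \tag{2}
$$

**Proof** Let $c$ be the first index with $w\ge h_{t_c}$. For $j<c$ we have $y\le w<h_{t_j}$, so $z_{t_j}=1$. These terms of the sum add up to $h_{t_1}-h_{t_c}$, and the others are nonnegative. □

Taking $w=y$ and $t_{a+1}=\nu+1$ gives the strengthened star inequalities of Luedtke et al. [7]. For equal probabilities, the same authors added terms $\delta_j(1-z_{l_j})$, indexed by a second set $L$ of scenarios. Küçükyavuz [6] allowed $L$ to be permuted and to meet $[1,\nu]$, and extended the inequalities to general probabilities. Abdi and Fukasawa [1] obtained facets for a general knapsack whose weights are equal on $L$, under some further conditions. The family of [8] generalizes these constructions.

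### 1.2 Existing validity proofs

A small value of $y$ forces $z_i=1$ on an initial interval of scenarios, and the knapsack then forces some zeros in $L$. The complication is that $L$ may itself meet the interval.

Abdi and Fukasawa characterize validity through $\nu+1$ knapsack problems, and solve these problems for their coefficients [1, Theorem 1 and Lemma 2]. Zhao et al. treat general probabilities directly. They split the sum over $L$ into four sums, bound the number of ones through a chain of knapsack estimates, compare these ones with the largest coefficients, and reassemble the pieces. More recently, Davarnia and Rahimian [3] derived known and new families for $\mathcal K$ by aggregating the constraints of a bilinear extended formulation.

### 1.3 Main contributions and outline

- In Section 2, we prove Theorem 2.1 of [8] at full strength, using only (1) and (2). We count the members of $L$ inside the forced interval together with the zeros. The resulting bound does not depend on the overlap, whose contribution appears on both sides of one estimate and cancels. The underlying counting principle is already used in [1, 8]. The simplification lies in the set to which it is applied.
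- In Section 3, we give a counterexample to the facet statement [8, Theorem 2.2], and prove that statement under two additional conditions.
- In Section 4, we record how the validity of the blending inequalities [8, Theorem 4.1] follows.

Section 5 concludes. The lifted cover inequalities of [8] and its facet result for blending inequalities are not considered here.

## 2 Valid inequalities derived from a shifted variable

The following theorem has the hypotheses and the conclusion of [8, Theorem 2.1]. We only abbreviate $m+s_j$ to $b_j$, and set $\delta_0=0$ so that $\delta_1=h_{b_1}-h_{b_2}$ needs no separate formula.

**Theorem 2.1** *Let $m\in[1,\nu]$ and $q\in[0,p-m]$. Choose*

- *integers $0\le s_1\le\dots\le s_{q+1}=\nu-m+1$, and put $b_j=m+s_j$;*
- *a set $T=\{t_1<\dots<t_a\}\subseteq[1,m]$, and put $t_{a+1}=b_1$;*
- *a set $L\subseteq[b_1+1,n]$ of $q$ scenarios, listed as $l_1,\dots,l_q$.*

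*Let $k_1,\dots,k_q$ list $L$ by nonincreasing probability. Suppose that, for every $j\in[1,q]$,*

$$
l_j\ge\min\{b_j+1,\,b_{j+1}\}, \tag{3}
$$

$$
\pi([1,b_j])+\sum_{i=j}^q\pi_{k_i}>\tau. \tag{4}
$$

*Then*

$$
y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+\sum_{j=1}^q\delta_j(1-z_{l_j})\ge h_{t_1} \tag{5}
$$

*is valid for $\mathcal K$, where $\delta_0=0$ and, for $j\in[1,q]$,*

$$
\delta_j=\max\Big\{\delta_{j-1},\ \ h_{b_1}-h_{b_{j+1}}-\sum_{i\in[1,j-1]:\ l_i\ge\min\{b_j+1,\,b_{j+1}\}}\delta_i\Big\}. \tag{6}
$$

**Proof** Given $(y,\mathbf z)\in\mathcal K$, let $Z=\{i\in[1,q]:z_{l_i}=0\}$ and $w=y+\delta(Z)\ge y$. Inequality (5) is the star inequality (2) for $w$, so it suffices to show $w\ge h_{b_1}$.

By (1), there is a first $j\in[0,q]$ with $y\ge h_{b_{j+1}}$. If $j=0$ we are done. Otherwise $y<h_{b_j}$, so $b_j<b_{j+1}$ and $\mathbf z$ equals 1 on $[1,b_j]$. Let $P=\{i\in[1,q]:l_i\le b_j\}$. By (3) we have $P\subseteq[1,j-1]$, and the sum in (6) runs over $[1,j-1]\setminus P$.

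Each index outside $P\cup Z$ puts a member of $L$ into the knapsack in addition to $[1,b_j]$. By (4), even the $q-j+1$ lightest members do not fit. Hence $|P\cup Z|\ge j$, and

$$
\delta(P)+\delta(Z)\ \ge\ \delta_1+\dots+\delta_j\ \ge\ \delta(P)+h_{b_1}-h_{b_{j+1}}. \tag{7}
$$

The first inequality holds because $0\le\delta_1\le\dots\le\delta_q$, and the second follows from (6). Cancelling $\delta(P)$ and adding $y\ge h_{b_{j+1}}$ gives $w\ge h_{b_1}$. □

Neither the exact form of the recursion nor the position of $L$ is essential.

**Corollary 2.1.1** *Let $1\le t_1<\dots<t_a\le t_{a+1}=b_1\le\dots\le b_{q+1}=\nu+1$ be integers, and let $L=\{l_1,\dots,l_q\}\subseteq[1,n]$ be a set of $q$ scenarios that satisfies (4). Then (5) is valid for $\mathcal K$ for all $0\le\delta_1\le\dots\le\delta_q$ such that*

$$
\sum_{i=1}^j\delta_i-\sum_{i:\ l_i\le b_j}\delta_i\ \ge\ h_{b_1}-h_{b_{j+1}}\qquad\forall j\in[1,q]\text{ with }b_j<b_{j+1}. \tag{8}
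$$

**Proof** Apart from $0\le\delta_1\le\dots\le\delta_q$, the proof above uses (3) and (6) only for the second inequality in (7), which is (8). It does not use $q\le p-m$ or $L\subseteq[b_1+1,n]$. □

**Remark 1** (i) The closest precursor of the first inequality in (7) is [1, Observation 3]. It bounds the contribution of the zeros by a sum of smallest coefficients outside the forced interval. Both the number of terms and the set they are drawn from depend on the overlap. In (7), the comparison is always with $\delta_1+\dots+\delta_j$.

(ii) The count $|P\cup Z|\ge j$ and the estimate (7) replace displays (8)–(12) of [8] and the estimates that follow them. The passage from $y$ to $w$ removes $T$ from the case analysis.

The next example shows that Corollary 2.1.1 is strictly stronger than Theorem 2.1.

**Example 1** Let $n=7$, $\pi_i=1/7$, $\tau=4/7$ and $h=(7,6,5,2,1,0,0)$. Take $T=\{1\}$, $L=\{5,6,7\}$, $b=(2,3,4,5)$ and $\delta=(2,2,2)$. The left side of (4) is $5/7$ for each $j$, and (8) reads $2\ge1$, $4\ge4$, $6\ge5$. Hence

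$$
y+z_1+2(1-z_5)+2(1-z_6)+2(1-z_7)\ge7
$$

is valid. It defines a facet, since it is tight at the following eight affinely independent points:

- $(7,\chi(L))$ and $(6,\chi(L\cup\{1\}))$;
- $(7,\chi(L\cup\{i\}))$ for $i=2,3,4$;
- $(2,\chi(\{1,2,3,l\}))$ for $l\in L$.

To obtain it from Theorem 2.1 we would need $h_{b_1}=6$. The first positive coefficient produced by (6) then has the form $6-h_i$, which never equals 2.

## 3 Conditions for facet-defining inequalities

Theorem 2.2 of [8] asserts that (5), with the data and coefficients of Theorem 2.1, defines a facet of $\operatorname{conv}(\mathcal K)$ under the following conditions. They include the standing Assumption 1 of that paper.

**Assumption 1** We have $t_1=1$, $\pi_{l_1}\ge\dots\ge\pi_{l_q}$, and

$$
\pi([1,b_j-1])+\sum_{i=j}^q\pi_{l_i}\le\tau\qquad\forall j\in[1,q], \tag{9}
$$

$$
\pi(L)+\pi_i\le\tau\qquad\forall i\in[1,n]\setminus(T\cup L). \tag{10}
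$$

These conditions are not sufficient.

**Example 2** Let $n=7$, $\pi=\frac18(1,1,1,1,1,2,1)$, $\tau=\frac12$ and $h=(7,6,5,4,3,2,1)$, so that $\nu=p=4$. Take $m=1$, $T=\{1\}$, $(l_1,l_2)=(6,7)$ and $b=(2,4,5)$. The left sides of (4) all equal $5/8$, and those of (9) and (10) all equal $1/2$. Thus the hypotheses of Theorem 2.1 and Assumption 1 hold. The recursion gives $\delta_1=2$ and $\delta_2=\max\{2,1\}=2$, so (5) becomes

$$
y+z_1+2(1-z_6)+2(1-z_7)\ge7. \tag{11}
$$

However, the stronger inequality

$$
y+z_1+2(1-z_6)+(1-z_7)\ge7
$$

is also valid. To see this, let $k\le4$ be the number of leading ones of $\mathbf z$, so that $y\ge7-k$. The case $k=0$ is clear. If $k\ge1$, the left side is at least $11-(k+2z_6+z_7)$, which is at least 7 by the knapsack constraint.

Every point of $\mathcal K$ at which (11) is tight therefore has $z_7=1$. Since $\operatorname{conv}(\mathcal K)$ is full-dimensional, (11) does not define a facet.

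When $\delta_j=\delta_{j-1}$, the proof in [8] builds a tight point by putting $l_{j-1}$ into the knapsack in place of $l_j$. The incoming scenario can be heavier, so the point can be infeasible. We add a condition that excludes this. For $j\in[1,q]$, let $g(j)$ be the largest $g\in[1,j]$ for which $\delta_g$ equals the second entry of the maximum in (6). The index $g=1$ always qualifies, and $\delta_j=\delta_{g(j)}$.

**Theorem 3.1** *In the setting of Theorem 2.1, suppose that Assumption 1 holds, that $b_1\notin T$, and that*

$$
\pi([1,b_{g(j)+1}-1])+\sum_{i=g(j)}^q\pi_{l_i}-\pi_{l_j}\le\tau \tag{12}
$$

*for every $j\in[1,q]$ with $g(j)<j$. Then (5) defines a facet of $\operatorname{conv}(\mathcal K)$.*

The points used below are those of [8] and [1, proof of Theorem 7], in a construction that goes back to [6].

**Proof** By the definition of $\nu$, (9) also holds for $j=q+1$. Hence (12) also holds when $g(j)=j$, being (9) at index $j+1$. Moreover, $l_j\ge b_{j+1}$ for all $j$. Otherwise (3) gives $b_j<l_j<b_{j+1}$, and then (4) at index $j$ contradicts (9) at index $j+1$.

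Consider the $n+1$ points

$$
\begin{aligned}
&\big(h_1,\ \chi(L\cup\{i\})\big), && i\in[1,n]\setminus(T\cup L),\\
&\big(h_{t_c},\ \chi([1,t_c-1]\cup L)\big), && c\in[1,a+1],\\
&\big(h_{b_{g+1}},\ \chi([1,b_{g+1}-1]\cup\{l_i:i\ge g,\ i\ne j\})\big), && j\in[1,q],\ g=g(j).
\end{aligned}
$$

The three groups lie in $\mathcal K$ by (10), by (9) at index 1, and by (12), respectively. Substitution shows that the first two groups are tight. At a point of the third group we have $z_{l_j}=0$, since $l_j\ge b_{j+1}\ge b_{g+1}$. The left side of (5) is therefore

$$
h_{b_{g+1}}+(h_1-h_{b_1})+\delta_j+\sum_{i\in[1,g-1]:\ l_i\ge b_{g+1}}\delta_i .
$$

This is at most $h_1$, because $\delta_j=\delta_g$ equals the second entry of (6) at index $g$. By Theorem 2.1 it equals $h_1$.

Subtract the point $(h_1,\chi(L))$, given by $c=1$, from the other $n$ points. Order the coordinates of $\mathbf z$ by listing first those outside $T\cup L$, then $t_1,\dots,t_a$, and then $l_1,\dots,l_q$. In the three groups, the last nonzero $\mathbf z$-coordinate of the difference is $i$, $t_{c-1}$ and $l_j$, respectively. For $c=a+1$ this uses $b_1\notin T$. The $\mathbf z$-parts thus form a nonsingular triangular matrix, and the points are affinely independent. The face is proper because $y$ can be increased freely, so it is a facet. □

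**Remark 2** (i) Condition (12) follows from (9) whenever $\pi_{l_j}=\pi_{l_{g(j)}}$. In particular, it is automatic when the probabilities are equal on $L$. This includes the case $|L|=1$ used by the separation heuristic in Section 2 of [8].

(ii) The condition $b_1\notin T$ is automatic when $s_1\ge1$, but it cannot simply be dropped. Take $\pi=(\frac12,\frac14,\frac14)$, $\tau=\frac12$, $h=(2,1,0)$, $m=1$, $T=\{1\}$, $L=\{3\}$ and $b=(1,2)$. All other hypotheses of Theorem 3.1 hold. Yet (5) reads $y+(1-z_3)\ge2$, which is the sum of the valid inequalities $y+z_1\ge2$ and $1-z_1-z_3\ge0$.

## 4 Intersection of multiple mixing sets with knapsack

The blending inequalities of [8] combine one inequality (5) from each row of $\mathcal Q$. The deduction below is that of [8, Theorem 4.1]. We include it because, together with Section 2, it gives a complete short proof of that theorem as well.

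For each row $r\in[1,d]$, order the scenarios by nonincreasing $h_{ri}$ and choose an inequality from Theorem 2.1 with $q\ge1$. Let $\sigma_r$ be its left side minus its right side, and let $\delta_{r1}$ be its coefficient $\delta_1$. Let $B_r$ consist of the scenarios in positions $1,\dots,b_1$ of that row.

**Theorem 4.1** *Suppose that the same scenario $\theta$ serves as $l_1$ in every row, that all $\delta_{r1}$ are positive, and that $\pi(B_1\cup\dots\cup B_d)>\tau$. Then*

$$
\sum_{r=1}^d\frac{\sigma_r}{\delta_{r1}}\ \ge\ 1-z_\theta
$$

*is valid for $\mathcal Q$.*

**Proof** At a point of $\mathcal Q$, every $\sigma_r$ is nonnegative by Theorem 2.1. The knapsack forces a zero of $\mathbf z$ in some $B_u$, so $y_u\ge h_{b_1}$ in the notation of row $u$. Proposition 1.1 with $w=y_u$ then gives $\sigma_u\ge\delta_{u1}(1-z_\theta)$. □

## 5 Conclusion and future research

Each inequality of [8, Theorem 2.1] is an ordinary star inequality for the shifted variable $y+\sum_j\delta_j(1-z_{l_j})$. The lower bound that this variable needs follows from the single estimate (7), and the recursion (6) is one way of satisfying the linear conditions (8).

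Two questions are left open here. The first is to find necessary and sufficient conditions for (5) to define a facet when the probabilities on $L$ differ, since Theorem 3.1 gives only sufficient ones. The second is whether optimizing the coefficients over (8) yields cuts that justify the extra separation effort.
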